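# Computational Privacy for Anonymized Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one-round shuffle protocols gain anything when privacy is required only against efficient adversaries.

Suppose that $n$ users hold records of $O(\log n)$ bits, and that each sends one message or several independent ones. Then every efficient randomizer has an efficient replacement whose statistical privacy is as good as the computational privacy of the original. The replacement keeps the same $\epsilon$, adds any prescribed inverse polynomial to $\delta$, and is indistinguishable from the original, up to that error, by tests of any prescribed polynomial size. This holds even with a trusted public string. For records of any length and no public string, we obtain a weaker replacement: a purely locally private, possibly inefficient, randomizer.

For correlated messages we find a threshold. Efficiently recovering an $n^2$-bit record common to all users, with computational privacy, requires an unbounded number of messages per user. Under an exponential decisional Diffie–Hellman assumption and with a public random string, any unbounded number suffices. Statistical privacy requires $\Omega(n/\log n)$ messages.

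## 1 Computational privacy

A **record** is a bit vector in $\mathcal D=\{0,1\}^L$, and a **collection** is a list $\mathbf x\in\mathcal D^n$. Two collections are **neighbours** if they differ in at most one record. A randomized query $A$ publishes a **transcript** $A(\mathbf x)$. Privacy limits how well a test applied to the transcript can tell neighbours apart. We keep track of the cost of that test.

A **test of size $S$** is a Boolean circuit with at most $S$ gates of fan-in two, or a random mixture of such circuits. For random strings $U,V$ and $\lambda\ge1$, write

$$\Delta_S(U,V;\lambda):=\max_C\big\{\mathsf P[C(U)=1]-\lambda\,\mathsf P[C(V)=1]\big\},$$

$$d_S(U,V):=\max_C\big|\mathsf P[C(U)=1]-\mathsf P[C(V)=1]\big|,$$

where $C$ ranges over tests of size $S$. With no bound on the size,

$$\Delta_\infty(U,V;\lambda)=\sum_u\big(\mathsf P[U=u]-\lambda\,\mathsf P[V=u]\big)_+ .$$

**Definition.** A query $A$ is **$(\epsilon,\delta)$-private against size $S$** if $\Delta_S(A(\mathbf x),A(\mathbf x');e^\epsilon)\le\delta$ for all neighbours $\mathbf x,\mathbf x'$. It is **statistically** $(\epsilon,\delta)$-private if this holds for $S=\infty$. A sequence of queries indexed by $n$ is **computationally $\epsilon$-private** if, for every constant $c$ and all large $n$, it is $(\epsilon,n^{-c})$-private against size $n^c$.

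The last notion is that of Mironov, Pandey, Reingold and Vadhan [19]. For a finite measure $M$, we write $|M|$ for its mass and $M(C):=\sum_yM(y)\,\mathsf P[C(y)=1]$.

## 2 Reporting with anonymization

### 2.1 The query

Zhilyaev and Zeber [23] study a query that flips the bits of each record and reports only how often each outcome occurs. It is an instance of what is now called the shuffle model [7]. We allow any randomization procedure, including one that uses cryptography.

First, a **public string** $\omega$ is drawn from an arbitrary distribution, independently of the data. It could contain public keys or obfuscated programs prepared by a trusted party. Each user then applies a **randomizer** $R$ to $\omega$ and to their record, using fresh private coins, and obtains $K$ messages. The transcript $A_R(\mathbf x)$ consists of $\omega$ and all $nK$ messages in uniformly random order. We call $R$ private when $A_R$ is.

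**Definition.** A randomizer has **size $s$** if it is computed from fair coins by a circuit with at most $s$ gates, and if $\omega$, the record and the output each have at most $s$ bits. It has **independent messages** if its $K$ messages are independent given $\omega$ and the record.

The messages need not be identically distributed. Every randomizer with $K=1$ has independent messages.

### 2.2 Results

A computationally private randomizer need not itself be statistically private. For example, it could attach to each message a perfectly binding commitment to the record. The question is whether such a randomizer can accomplish something that no statistically private one can.

In the next two theorems, $c$ is an absolute constant and $s\ge2$.

**Theorem 2.1.** *Let $R$ have size $s$ and independent messages, and suppose $2^L\le s$. There is a randomizer $\tilde R$ of size $s^c$, with the same public string and with $K$ independent messages, such that*

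$$d_s\big(A_R(\mathbf x),A_{\tilde R}(\mathbf x)\big)\le 1/s, \tag{2.1}$$

$$\Delta_\infty\big(A_{\tilde R}(\mathbf x),A_{\tilde R}(\mathbf x');\lambda\big)\le\Delta_{s^c}\big(A_R(\mathbf x),A_R(\mathbf x');\lambda\big)+1/s \tag{2.2}$$

*for all $n\le s$, all $\mathbf x,\mathbf x'\in\mathcal D^n$ and all $1\le\lambda\le s$.*

By (2.1), the analysis applied to the transcript can stay as it is. Any accuracy guarantee that a test of size $s$ can check is preserved up to $1/s$.

By (2.2), nothing is lost in $\epsilon$, in the number of users or in the number of messages. One $\tilde R$ serves all the indicated $\lambda$, all pairs of collections and all population sizes. Guarantees for groups of users, or for users who drop out, therefore carry over as well.

For long records we prove a weaker statement, with no factor $2^L$ in the size of the tests.

**Theorem 2.2.** *Let $R$ have size $s$ and no public string, and let $n\le s$. Its messages may be correlated. Put*

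$$\Lambda:=\begin{cases}1+n(e^\epsilon-1)&K=1\\ 4s^2e^\epsilon(2nK)^K&K\ge2,\end{cases}\qquad S:=(s\Lambda)^c .$$

*If $R$ is $(\epsilon,1/S)$-private against size $S$ for $n$ users, there is a randomizer $\tilde R$, not necessarily efficient, that satisfies (2.1) for all $\mathbf x\in\mathcal D^n$ and*

$$\mathsf P[\tilde R(x)=y]\le\Lambda\,\mathsf P[\tilde R(x')=y]\qquad\text{for all }x,x',y.$$

For fixed $\epsilon$ and polynomial $s$, the size $S$ is polynomial in $n$ precisely when $K$ is bounded. Our last theorem shows that, under a cryptographic assumption, the behaviour really does change at this point. We say that a protocol **finds the common record** if, for every $x$, its analyzer outputs $x$ from $A_R(x,\dots,x)$ with probability at least $2/3$.

**Theorem 2.3.** *Fix $\epsilon>0$ and an integer $b\ge2$, and let $L=n^b$. Consider protocols with $K(n)\le n^{O(1)}$ messages per user that find the common record for all large $n$. A public string is allowed.*

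*(a) If such a protocol is statistically $(\epsilon,1/(6n))$-private, then $K=\Omega(n^{b-1}/\log n)$.*

*(b) If it is computationally $\epsilon$-private, with randomizer and analyzer of polynomial size, then $K\to\infty$.*

*(c) Under the exponential DDH assumption of Section 7.2, a protocol as in (b) exists for every such $K\to\infty$.*

### 2.3 Earlier work

With a trusted curator, both limitations and separations are known for computational privacy [5, 11, 13]. For shuffling, the following results are closest to ours.

- Cheu et al. [7] show that a statistically private single-message randomizer is $(\epsilon+\ln n,\delta)$-locally private. Related reductions for several messages appear in [4, 6]. Theorem 2.2 is a computational counterpart.
- The common record problem and its statistical lower bound are due to Beimel et al. [4]. Part (a) of Theorem 2.3 is included for comparison.
- Gascón et al. [10] use computational assumptions to reduce communication in shuffled aggregation. Part (c) is in the same spirit and is assembled from known tools. Its role is to show that (b) is sharp.

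Our method descends from the regularity lemma of Trevisan, Tulsiani and Vadhan [22], in the form where tests also see the predictor's output [8, 15]. Marcussen, Putterman and Vadhan [18] use this kind of argument to describe the computational distance between independent samples from two distributions. Mironov et al. [19] obtain a statistically private substitute for each pair of inputs separately.

Here one local randomizer must serve every collection. The test must also cope with an unknown assignment of messages to users. We begin with this second difficulty.

## 3 The privacy ratio

Suppose that $N$ independent messages have laws of the form $M^{a_i}(y)=g_{a_i}(y)\nu(y)$, for a common measure $\nu$. After anonymization, the list $(y_1,\dots,y_N)$ has mass

$$\mu(y_1,\dots,y_N)=\frac{\nu(y_1)\cdots\nu(y_N)}{N!}\,\operatorname{per}G,\qquad G_{ij}:=g_{a_i}(y_j), \tag{3.1}$$

where $\operatorname{per}$ denotes the permanent. This is the sum over permutations in [23, (3.1)], written in matrix form; see also [14]. The identity holds for unnormalized measures too.

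In the **privacy ratio** of two collections, the factors $\nu(y_j)$ cancel and a ratio of two permanents remains. For bit vector randomization with lie probability $q$, we may take $g_x(y)$ to be $q/(1-q)$ raised to the Hamming distance between $x$ and $y$.

Thus a test that knows the numbers $g_a(y_j)$ needs no information about $\nu$. The next lemma says that it also needs little time.

**Lemma 3.1.** *Let $\lambda\ge1$ and $0<\zeta\le1/2$. There is a test of size polynomial in $N,\log B,\lambda,1/\zeta$ with the following property. On $N\times N$ matrices $G,G'$ with entries in $\{0,\dots,B\}$, its acceptance probability $\tau$ satisfies*

$$\tau\cdot(u-v)\ge(u-v)_+-2\zeta(u+v),\qquad u:=\operatorname{per}G,\quad v:=\lambda\operatorname{per}G'.$$

*Proof.* Jerrum, Sinclair and Vigoda [17] give a fully polynomial randomized approximation scheme for the permanent of a nonnegative matrix. Use it, with a rational approximation to $\lambda$, to obtain estimates $\hat u,\hat v$ that both have relative error at most $\zeta$, except with probability $\zeta$. Accept if $\hat u>\hat v$.

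A wrong decision costs $|u-v|$. When both estimates are accurate, a wrong decision implies $|u-v|\le\zeta(u+v)$. Otherwise the cost is at most $u+v$. $\square$

## 4 Scores

The probabilities of a general randomizer cannot be computed efficiently. We will replace it by one whose likelihood ratios are given, up to a small error, by a small circuit.

A **source** is a family of distributions $P_\omega$ indexed by the public string. Its size is defined as for randomizers. Tests applied to a source also receive $\omega$, and $\mathsf E$ includes the average over $\omega$.

**Lemma 4.1.** *Let $k,B\le t$ be powers of two, with $t\ge2$. Let $P^1,\dots,P^k$ be sources of size $t$, and let $\bar P$ be their average. There are sources $\tilde P^1,\dots,\tilde P^k$ and a **score** circuit $g(\omega,y)\in\{0,\dots,B\}^k$, all of size $t^{O(1)}$, such that the measures*

$$M^a_\omega(y):=\frac kB\,g_a(\omega,y)\,\bar P_\omega(y)$$

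*have the following properties.*

*(a) $\mathsf E\|\tilde P^a_\omega-M^a_\omega\|_1\le14k/B$ for every $a$.*

*(b) Let $a_1,\dots,a_N$ be any indices, with $N\le t$. Given $\omega$, draw $y_1,\dots,y_N$ independently, either from $P^{a_1}_\omega,\dots,P^{a_N}_\omega$ or from $\tilde P^{a_1}_\omega,\dots,\tilde P^{a_N}_\omega$. A test of size $t$ that receives $\omega$, the $y_j$ and their scores distinguishes the two cases with advantage at most $15Nk/B$.*

*(c) For some $t_2=t^{O(1)}$, all $a,a'$ and all $\Lambda\ge1$,*

$$\mathsf E\sum_y\big(M^a_\omega(y)-\Lambda M^{a'}_\omega(y)\big)_+\le\Delta_{t_2}(P^a,P^{a'};\Lambda)+(1+\Lambda)k/B .$$

We improve the scores whenever a test finds fault with them. A test in (b) uses the scores of many messages, so inserting it directly into the score circuit would multiply the size of that circuit at every step. To avoid this, we separate the work that depends only on $\omega$ from the work done for each message.

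*Proof.* Choose $t_1=t^{O(1)}$, at least $t$ and large enough that every Boolean function of two integers in $\{0,\dots,B\}$ has a circuit of size $t_1$.

A **program** $\pi$ is a list of at most $B^2$ instructions $(a,\sigma,C)$. Here $1\le a\le k$, $\sigma=\pm1$, and $C$ is a Boolean circuit of size $t_1$ with inputs $y$ and $u\in\{0,\dots,B\}^k$. To run $\pi$ on $y$, start from $u=0$. For each instruction, add $\sigma C(y,u)$ to $u_a$ and clip the result to $[0,B]$. Denote the final vector by $u^\pi(y)$. A universal circuit of size $t^{O(1)}$ computes it from $(\pi,y)$.

Given $(\omega,\pi)$, put $M^a:=(k/B)\,u_a^\pi\,\bar P_\omega$ and $z:=|M^a|$. Define $\tilde P^a$ by rejection sampling. Draw $y$ from $\bar P_\omega$ and accept it with probability $u^\pi_a(y)/B$. After $2kB$ rejections, output a fixed string.

Each trial succeeds with probability $z/k$. If $z\ge1/2$, all trials fail with probability at most $e^{-B}\le1/B$, and otherwise the output has law $M^a/z$. If $z<1/2$, then $\|\tilde P^a-M^a\|_1\le3/2$. In both cases,

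$$\|\tilde P^a-M^a\|_1\le3|z-1|+2/B. \tag{4.1}$$

A **selector** is a circuit of size $t^{c_1}$ that maps $(\omega,\pi)$ to the description of a circuit $C_\omega$ of size $t_1$. We fix the absolute constant $c_1$ large enough for the selectors described below. They use only the samplers, the universal circuit and a test of size $t$. Since they receive $\pi$ as an input, their size does not depend on the cost of computing $\pi$ from $\omega$.

Start with the empty program $\pi(\omega)$ for every $\omega$. Suppose that some selector, index $a$ and sign $\sigma$ satisfy

$$\sigma\,\mathsf E\sum_y\big(P^a_\omega(y)-M^a_\omega(y)\big)\,C_\omega\big(y,u^{\pi(\omega)}(y)\big)>k/B. \tag{4.2}$$

Then append $(a,\sigma,C_\omega)$ to $\pi(\omega)$, for every $\omega$, and repeat.

To see that this stops, let $h_a:=P^a_\omega/(k\bar P_\omega)$ on the support of $\bar P_\omega$, and consider

$$\Psi:=\mathsf E\sum_y\bar P_\omega(y)\sum_{a=1}^k\big(h_a(y)-u_a(y)/B\big)^2 .$$

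The $h_a$ are nonnegative and sum to 1, so initially $\Psi\le1$. We have $P^a-M^a=k(h_a-u_a/B)\bar P$, and clipping cannot increase $\Psi$. Hence each step lowers $\Psi$ by more than $2/B^2-1/B^2$, and there are fewer than $B^2$ steps.

Let $g(\omega,y):=u^{\pi(\omega)}(y)$ for the final program. Chaining the selectors computes $\pi(\omega)$, so $g$ and the $\tilde P^a$ have size $t^{O(1)}$. Since (4.2) now fails for both signs, every selector satisfies

$$\Big|\mathsf E\sum_y\big(P^a_\omega(y)-M^a_\omega(y)\big)\,C_\omega\big(y,g(\omega,y)\big)\Big|\le k/B. \tag{4.3}$$

By averaging, this also holds for selectors that toss coins.

For (a), let the selector estimate $z$ by the mean $\hat z$ of $kg_a/B$ over $B^2$ samples from $\bar P_\omega$. Then $\mathsf E|\hat z-z|\le k/B$. Apply (4.3) to the constant circuits $I(\hat z>1)$ and $I(\hat z\le1)$. Writing $\sigma$ for their difference, we get $\mathsf E[(z-1)\sigma]\le2k/B$. Also

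$$|z-1|\le(z-1)\sigma+2|\hat z-z|.$$

Therefore $\mathsf E|z-1|\le4k/B$, and (a) follows from (4.1).

For (b), replace the sources one at a time. At position $j$, let the selector sample the earlier messages from the $\tilde P^{a_i}_\omega$ and the later ones from the $P^{a_i}_\omega$. It computes their scores and fixes these values, together with $\omega$, as constants in the test. What remains is a circuit of size at most $t$ in $y_j$ and its score. By (4.3) and (a), replacing the $j$-th source changes the acceptance probability by at most $15k/B$.

For (c), take $C=I(g_a>\Lambda g_{a'})$. The left side equals $\mathsf E[M^a_\omega(C)-\Lambda M^{a'}_\omega(C)]$. Apply (4.3) to both terms. Together with the computation of $g$, the test $C$ has size $t^{O(1)}$. $\square$

## 5 The case of independent messages

We now combine the two lemmas. A nearly optimal attack on the new randomizer is efficient given the scores. It therefore works equally well against the original.

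*Proof of Theorem 2.1.* Take one source for each record $x$ and each $j\le K$, namely the $j$-th message of $R(x)$. Repeat sources so that their number $k\le2s^2$ is a power of two.

Put $\zeta:=1/(20s^2)$, and let $B$ be the least power of two that is at least $28s^2k/\zeta^2$. Next choose $t=s^{O(1)}$, at least $\max(s^2,k,B)$ and at least the size of the tests of Lemma 3.1 for $N\le s^2$ and $\lambda\le s$. Apply Lemma 4.1. Let $\tilde R(x)$ send independent samples from the $K$ sources $\tilde P^a$ that belong to $x$. It has size $s^{O(1)}$.

Let $N:=nK\le s^2$. After conditioning on the anonymizing permutation, Lemma 4.1(b) applies to transcripts, with error at most $15Nk/B\le\zeta$. This gives (2.1).

Now fix $\mathbf x,\mathbf x',\lambda$. Let $a_1,\dots,a_N$ and $a_1',\dots,a_N'$ list the sources used by the two collections. Call $\omega$ good if the sum of $\|\tilde P^a_\omega-M^a_\omega\|_1$ over these $2N$ indices is at most $\zeta$. By Lemma 4.1(a) and Markov's inequality, $\omega$ fails to be good with probability at most $28Nk/(B\zeta)\le\zeta$.

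Let $p_\omega,p'_\omega$ be the laws of the anonymized messages under $\tilde R$, given $\omega$. Let $\mu_\omega,\mu'_\omega$ be the corresponding measures built from the $M^a_\omega$. For good $\omega$, expanding the product measures gives

$$\|p_\omega-\mu_\omega\|_1,\ \ \|p'_\omega-\mu'_\omega\|_1\le e^\zeta-1\le2\zeta. \tag{5.1}$$

By (3.1), $\mu_\omega$ and $\mu'_\omega$ are the same multiple of the permanents of

$$G_{ij}=g_{a_i}(\omega,y_j)\qquad\text{and}\qquad G'_{ij}=g_{a'_i}(\omega,y_j).$$

Let $T$ be the test of Lemma 3.1 applied to these matrices. For good $\omega$, both measures have mass at most 2. Summing the inequality of that lemma yields

$$\sum(\mu_\omega-\lambda\mu'_\omega)_+\le\mu_\omega(T)-\lambda\mu'_\omega(T)+4\zeta(1+\lambda).$$

By (5.1), passing from $\mu,\mu'$ to $p,p'$ on both sides costs another $4\zeta(1+\lambda)$. For any other $\omega$, the shortfall of $T$ from the optimal test is at most $1+\lambda$. Averaging over $\omega$,

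$$\Delta_\infty\big(A_{\tilde R}(\mathbf x),A_{\tilde R}(\mathbf x');\lambda\big)\le\mathsf P[T(A_{\tilde R}(\mathbf x))=1]-\lambda\,\mathsf P[T(A_{\tilde R}(\mathbf x'))=1]+9\zeta(1+\lambda).$$

Given the scores, $T$ has size at most $t$. Lemma 4.1(b) therefore lets us replace $\tilde R$ by $R$ on the right, at a cost of $\zeta(1+\lambda)$. Including the computation of the scores, $T$ has size $s^{O(1)}$. Since $10\zeta(1+\lambda)\le1/s$, we obtain (2.2). $\square$

**Remark.** Fix $\epsilon$, and suppose that $R$ has polynomial size and independent messages, is computationally $\epsilon$-private, and has $L=O(\log n)$. Taking $s=n^j$ for a large constant $j$ gives a statistically $(\epsilon,2n^{-j})$-private replacement of polynomial size. Letting $j$ tend to infinity slowly enough makes both errors negligible, at a slightly superpolynomial size.

Statistical lower bounds now transfer to efficient adversaries. We give one example.

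**Corollary 5.1.** *Fix $\epsilon$, let $L=\lceil\log_2n\rceil$, and read records as multiples of $2^{-L}$ in $[0,1)$. Consider a computationally $\epsilon$-private protocol for their sum, with one message per user, no public string, and randomizer and analyzer of polynomial size. Its worst-case mean squared error is $\Omega(n^{1/3})$.*

*Proof.* Clip the estimate to $[0,n]$, and apply Theorem 2.1 with $s\ge n^3$ a large enough polynomial. Applying (2.1) to threshold tests on the squared error shows that its mean changes by at most $n^2/s$. Rounding inputs in $[0,1]$ to records changes their sum by at most 1.

We obtain a statistically $(\epsilon,n^{-2})$-private single-message protocol for real summation. Balle et al. [2] show that every such protocol has mean squared error $\Omega(n^{1/3})$. $\square$

**Remark.** It matters in Theorem 2.1 that the setup is public. Users who are dealt correlated secret keys can compute sums with polylogarithmic error using one message each [21].

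## 6 Long records

For large $L$, we cannot afford a score for every record. However, pure local privacy is certified by a single measure $Q$, through the inequalities $Q\le\tilde R(x)\le\Lambda Q$. We show that if no suitable $Q$ exists, then a small set of records is already responsible.

**Proposition 6.1.** *There is an absolute constant $c$ with the following property. Let $(P^x)_{x\in\mathcal D}$ be sources of size $s\ge2$ with no public string. Let $\Lambda\ge1$ and $S=(s\Lambda)^c$. If $\Delta_S(P^x,P^{x'};\Lambda)\le1/S$ for all $x,x'$, then there are distributions $W^x$ with*

$$W^x\le\Lambda W^{x'}\qquad\text{and}\qquad d_s(P^x,W^x)\le1/s\qquad\text{for all }x,x'.$$

*Proof.* The output space has at most $2^s$ points. Let $\mathcal K$ be the set of measures $Q$ on it with $1/\Lambda\le|Q|\le1$, and define

$$F_x(Q):=\min\{d_s(P^x,W):\ Q\le W\le\Lambda Q,\ |W|=1\}.$$

It suffices to find $Q\in\mathcal K$ with $\max_xF_x(Q)\le1/s$.

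Each $F_x$ is convex. It is also $2\Lambda$-Lipschitz for $\|\cdot\|_1$. Indeed, take $W$ feasible for $Q$, and clip it pointwise to $[Q',\Lambda Q']$. Then move it along the segment towards $Q'$ or $\Lambda Q'$ until its mass is 1. Each operation changes it by at most $\Lambda\|Q-Q'\|_1$.

By Lemma 9.1, there is a set $\mathcal T$ of $O(\Lambda^2s^3)$ records with

$$\min_Q\max_{x\in\mathcal D}F_x(Q)\le\min_Q\max_{x\in\mathcal T}F_x(Q)+\frac1{2s}.$$

Apply Lemma 4.1 to the sources in $\mathcal T$, repeated so that their number $k$ is a power of two. Take $t=\max(s,k,B)$, with $B$ to be chosen. Provided $S\ge t_2$, parts (a) and (c) give

$$\sum_y\big(\tilde P^x(y)-\Lambda\tilde P^{x'}(y)\big)_+\le\beta:=\frac1S+\frac{15(1+\Lambda)k}{B}\qquad(x,x'\in\mathcal T).$$

Put $Q_0:=\min_{x\in\mathcal T}\tilde P^x$ and $W_0^x:=\min(\tilde P^x,\Lambda Q_0)$. Then $Q_0\le W^x_0\le\Lambda Q_0$ and $|W_0^x|\ge1-k\beta$. There are two cases.

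- If $|Q_0|\ge1/\Lambda$, take $Q=Q_0$. Obtain $W^x$ by raising $W^x_0$ towards $\Lambda Q$ until its mass is 1.
- Otherwise, take any $Q\ge Q_0$ of mass $1/\Lambda$, and let $W^x=\Lambda Q$.

In both cases, $W^x$ and $\tilde P^x$ dominate $W^x_0$, so their total variation distance is at most $k\beta$. By Lemma 4.1(b), $F_x(Q)\le k\beta+15k/B$ for $x\in\mathcal T$. This is at most $1/(2s)$ if we choose first $B$, and then $S$, of the order of sufficiently large fixed powers of $s\Lambda$. $\square$

To use the proposition, we need to extract one user's report from the transcript. Write $P^x$ for the law of the whole report $R(x)$. Fix a record $x_0$, and put $\Lambda_0:=e^\epsilon(2nK)^K$.

Define a source $P^*$ as follows. Generate the reports of $n$ users holding $x_0$, and output the messages at $K$ independently chosen positions. Each position is a random $\lceil\log_2nK\rceil$-bit number reduced modulo $nK$. Every tuple of positions then has probability at least $(2nK)^{-K}$.

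The next lemma is the counting argument of [4, 6, 7]. It allows a public string.

**Lemma 6.1.** *If $R$ is $(\epsilon,\delta)$-private against size $S$, then $\Delta_S(P^x,P^*;\Lambda_0)\le\Lambda_0\delta$ for all $x$. If $S=\infty$, the bound improves to $\delta$.*

*Proof.* Compare $(x,x_0,\dots,x_0)$ with $(x_0,\dots,x_0)$. Let $m\le\Lambda_0$ be the number of ordered $K$-tuples of distinct positions. Apply a test $C$ to the first $K$ messages of the transcript. These form the first user's report with probability $1/m$, so

$$\frac1m\,\mathsf E P^x_\omega(C)\le e^\epsilon\,\frac{(2nK)^K}{m}\,\mathsf E P^*_\omega(C)+\delta .$$

For $S=\infty$, accept instead if $C$ accepts any of the $m$ tuples, and use a union bound for the second collection. $\square$

*Proof of Theorem 2.2.* Suppose $K=1$. Compare $(x,x',\dots,x')$ with $(x',\dots,x')$, and apply a test $C$ to the first message. This gives

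$$\tfrac1nP^x(C)+\tfrac{n-1}nP^{x'}(C)\le e^\epsilon P^{x'}(C)+1/S.$$

Hence $\Delta_S(P^x,P^{x'};\Lambda)\le n/S$. In this case put $\hat P^x:=P^x$.

Suppose $K\ge2$. Choose a power of two $\theta\in[1/(4s^2),1/(2s^2)]$, and put $\hat P^x:=(1-\theta)P^x+\theta P^*$. By Lemma 6.1,

$$\hat P^x(C)\le\Lambda_0P^*(C)+\Lambda_0/S\le\Lambda\hat P^{x'}(C)+\Lambda_0/S.$$

In either case, apply Proposition 6.1 to the $\hat P^x$, with a size parameter that is $s^{O(1)}$ and at least $2s^2$. Its hypothesis holds when $c$ is large enough. Let $\tilde R(x)$ have law $W^x$, so that $d_s(P^x,W^x)\le1/s^2$.

Finally, replace the $n\le s$ reports one at a time. Since there is no public string, the other reports and the permutation can be fixed as constants in the test. This proves (2.1). $\square$

For statistical tasks, it follows that computational privacy saves at most a factor $O(\epsilon^{-1}\log(1/\delta))$ in the number of users of a single-message protocol, whatever the record length.

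**Corollary 6.1.** *Assume the hypotheses of Theorem 2.2 with $K=1$ and $1/n\le\epsilon\le1$, and let $0<\delta<1/2$. Then $\tilde R$ is statistically $(\epsilon,\delta)$-private for some $n'=O(n\epsilon^{-1}\log(1/\delta))$ users, with $n'\ge n$. If the records are drawn independently from any one distribution, the first $n$ messages of its transcript are within $1/s$ of the original transcript in the distance $d_s$.*

*Proof.* Here $\Lambda\le3n\epsilon$. Feldman, McMillan and Talwar [9] show that, for $\epsilon\le1$ and an absolute constant $c_0$, anonymizing $n'\ge c_0\Lambda\epsilon^{-2}\log(1/\delta)$ reports with likelihood ratios at most $\Lambda$ is statistically $(\epsilon,\delta)$-private. The second claim follows by averaging (2.1) over the records. $\square$

## 7 The number of messages

### 7.1 Lower bounds

*Proof of Theorem 2.3(a).* By Lemma 6.1, the measure $\min(P^x_\omega,\Lambda_0P^*_\omega)$ has expected mass at least $1-\delta$, where $\delta=1/(6n)$. Let $w_x$ be the probability that the analyzer outputs $x$ when all $n$ reports are drawn from $P^*$. Then

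$$2/3\le n\delta+\Lambda_0^nw_x.$$

Since $\sum_xw_x\le1$, we get $2^{L-1}\le\Lambda_0^n$. Taking logarithms gives the claim. $\square$

This argument concerns exponentially small probabilities, which indistinguishability does not preserve. For efficient adversaries we replace it by a selection procedure that succeeds with constant probability.

*Proof of Theorem 2.3(b).* Suppose $K$ is bounded along an infinite sequence of values of $n$. Along this sequence, $\Lambda_0$ and $J:=\lceil2\Lambda_0\ln(100n)\rceil$ are polynomial in $n$.

Fix $x$, and apply Lemma 4.1 to $P^1=P^x$ and $P^2=P^*$. We choose first $B$, and then $t$, as sufficiently large polynomials in $n$, independent of $x$. Put

$$\alpha:=\min\{1,\ g_1/(\Lambda_0g_2)\},\qquad \beta_\omega:=\|\Lambda_0\,\alpha\,\tilde P^2_\omega-\tilde P^1_\omega\|_1,$$

with $\alpha=0$ where $g_2=0$. Observe that $\Lambda_0\alpha M^2=\min(M^1,\Lambda_0M^2)$. Lemma 4.1(a), Lemma 4.1(c) and Lemma 6.1 therefore give

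$$\mathsf E\beta_\omega\le\Lambda_0\delta+30(1+\Lambda_0)/B,$$

where $\delta$ can be taken to be any fixed inverse polynomial.

Form a table of $n$ rows, each containing $J$ independent samples from $\tilde P^2_\omega$. Mark each entry $y$ with probability $\alpha(y)$. Select the first marked entry in each row, or the first entry if none is marked.

If $\beta_\omega\le1/2$, each entry is marked with probability at least $1/(2\Lambda_0)$. Moreover, the law of a marked entry is within $\beta_\omega$ of $\tilde P^1_\omega$ in total variation. Hence, for every $\omega$, each selected entry is within $2\beta_\omega+1/(100n)$ of $\tilde P^1_\omega$.

Anonymize the selected reports and run the analyzer. By the accuracy of the protocol and Lemma 4.1(b), it outputs $x$ with probability at least

$$\frac23-\frac{30n}B-2n\,\mathsf E\beta_\omega-\frac1{100}.$$

This whole procedure is a test of size at most $t$ on the table and its scores. By Lemma 4.1(b) again, we may fill the table from $P^*$ instead, losing at most $30nJ/B$. For $B$ and $n$ large, the probability is still at least $1/2$.

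The law of the table now does not depend on $x$. Once $\omega$, the table, the permutation and the analyzer's coins are fixed, choosing one entry per row can produce at most $J^n$ outputs. Each of the $2^L$ records is among them with probability at least $1/2$. Thus $2^{L-1}\le J^n$, so $L=O(n\log n)$. This contradicts $L\ge n^2$. $\square$

### 7.2 Compressing a report

The **exponential DDH assumption** is the following. There are a constant $a>0$ and cyclic groups $\langle\gamma\rangle$ of prime order $r\in[2^{\kappa-1},2^\kappa]$, with unique encodings and group operations of size polynomial in $\kappa$. For large $\kappa$ and independent uniform $u,v,w\in\mathbb Z_r$, no test of size $2^{a\kappa}$ distinguishes $(\gamma^u,\gamma^v,\gamma^{uv})$ from $(\gamma^u,\gamma^v,\gamma^w)$ with advantage more than $2^{-a\kappa}$.

We also use the **split-and-mix** protocol [16]. Each user splits an element of $\mathbb Z_r$, with $r$ prime, into uniformly random additive shares and sends them anonymously. By [3, 12], a number

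$$O\big(1+(\sigma+\log r)/\log n\big) \tag{7.1}$$

of shares per user ensures that any two inputs with the same sum give transcripts within $2^{-\sigma}$ in total variation.

The next construction combines this protocol with the masking of [21] and the power-sum encoding used in [20].

**Proposition 7.1.** *Assume exponential DDH, fix $\epsilon$, and let $K(n)\to\infty$ with $K(n)\le n^{O(1)}$. Let $R$ be computationally $\epsilon$-private and of polynomial size, with any number of messages. For large $n$, there is a randomizer of polynomial size with $K(n)$ messages and a public string that is computationally $\epsilon$-private, and whose transcript efficiently determines the multiset of messages produced by $R$.*

*Proof.* Let $N$ be the total number of messages sent under $R$, and read messages as integers. Let $\phi(y)\in\{0,1\}^d$ list the binary digits of $y,y^2,\dots,y^N$, in fields of fixed length. Here $d=n^{O(1)}$.

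User $i$ runs $R$ and forms the integer vector $v_i$, the sum of $\phi(y)$ over their messages. The total $v=\sum_iv_i$ is a function of the multiset of all messages. Conversely, it gives the first $N$ power sums of the messages. Newton's identities and integer root finding then recover the multiset in polynomial time.

Choose $\kappa=\kappa(n)\le\log^2n$ with $\kappa/\log n\to\infty$, so slowly that (7.1) with $\sigma=\kappa$ is less than $K(n)$. Add independent uniform group elements $h_1,\dots,h_d$ to the public string. User $i$ picks a uniform $w_i\in\mathbb Z_r$ and sends the single message

$$e_i:=\big(h_\ell^{\,w_i}\gamma^{\,v_{i\ell}}\big)_{\ell\le d},$$

together with split-and-mix shares of $w_i$. Messages are tagged by type, and blank messages bring their number to $K(n)$.

The analyzer computes $w=\sum_iw_i$ from the shares, and then $\gamma^{v_\ell}=h_\ell^{-w}\prod_ie_{i\ell}$. Since $0\le v_\ell\le N<r$, it finds $v_\ell$ by search.

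For privacy, make two changes to the transcript.

1. Replace the shares by shares of $(w,0,\dots,0)$. This costs at most $2^{-\kappa}$ in total variation. Now $w_1,\dots,w_{n-1},w$ are independent and uniform, and $e_n$ is determined by $h,w,v$ and $e_1,\dots,e_{n-1}$.
2. Replace the masks $h_\ell^{w_i}$ with $i<n$ by independent uniform elements, one at a time. Each replacement is a DDH instance in $(h_\ell,\gamma^{w_i})$, with all other exponents chosen by the reduction. The total advantage of a polynomial-size test is at most $nd\,2^{-a\kappa}$.

Both errors are negligible. The resulting transcript can be generated efficiently from $v$ and the original public string, and hence from $A_R(\mathbf x)$. Computational $\epsilon$-privacy is therefore preserved. $\square$

*Proof of Theorem 2.3(c).* By Proposition 7.1, it suffices to give an efficient, statistically private protocol with negligible $\delta$ and polynomially many messages. We use a variant of the protocol of [4].

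Embed $\mathcal D$ in a prime field $\mathbb F$ of size at most $2^{L+1}$, and put $\rho:=\min(\epsilon,1)/40$. A user holding $x$ contributes:

- a uniform element of the line spanned by $(1,x)$, with probability $\rho$;
- a uniform element of $\mathbb F^2$, with probability $1/(10n)$;
- zero otherwise.

The contributions are added by split-and-mix, with $\sigma=n$ in each coordinate. Sampling with fair coins introduces only negligible error.

If all records equal $x$, the sum is a nonzero multiple of $(1,x)$ with probability at least $9/10-o(1)$. The analyzer then reads off $x$.

In general, the sum is uniform on a random subspace $V$, the sum of the subspaces chosen by the users. It suffices to show that $V$ is private. Let $V_0$ be the corresponding subspace for all users except the one whose record changes. For large $n$,

$$\mathsf P[V_0=0]\le(1-\rho)^{n-1},\qquad\mathsf P[V_0=\mathbb F^2]\ge1/20,$$

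and the remaining user chooses a nonzero subspace with probability at most $2\rho$.

Whatever that user's record, $\mathsf P[V=U,\ V_0\ne0]$ equals $\mathsf P[V_0=U]$ times a factor close to 1. The factor lies in $[1-2\rho,1]$ when $U$ is a line, and in $[1,1+40\rho]$ when $U=\mathbb F^2$. Thus $V$ is statistically $(\epsilon,(1-\rho)^{n-1})$-private. $\square$

## 8 Next steps

The following questions are not settled here.

- Does Theorem 2.1 hold with tests of size polynomial in $L$, rather than in $2^L$, if $\tilde R$ may be inefficient?
- Can the replacement in Theorem 2.1 have polynomial size and negligible $\delta$ at the same time?
- Does computational privacy give any advantage with two correlated messages?

## 9 Maxima of convex functions: properties

This section supplies the reduction to few records used in Proposition 6.1. The proof is the sampling argument of Althöfer [1].

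**Lemma 9.1.** *Let $\mathcal K$ be a nonempty compact convex subset of the unit ball of $(\mathbb R^d,\|\cdot\|_1)$. Let $(F_x)$ be a finite family of convex $H$-Lipschitz functions on $\mathcal K$, and let $\alpha>0$. There is a set $\mathcal T$ of at most $1+8H^2\alpha^{-2}\ln(2d)$ indices such that*

$$\min_{\mathcal K}\max_xF_x\le\min_{\mathcal K}\max_{x\in\mathcal T}F_x+\alpha .$$

*Proof.* Extend each function to $\mathbb R^d$ by $\inf_{Q'\in\mathcal K}\{F_x(Q')+H\|Q-Q'\|_1\}$. The extensions are convex, and their subgradients have entries in $[-H,H]$.

Let $Q^*$ minimize $\max_xF_x$ on $\mathcal K$, with value $v$. By first-order optimality, there is a vector $\bar u$ with $\langle\bar u,Q-Q^*\rangle\ge0$ for all $Q\in\mathcal K$. It is a convex combination of subgradients at $Q^*$ of functions with $F_x(Q^*)=v$.

Sample $m=1+\lfloor8H^2\alpha^{-2}\ln(2d)\rfloor$ of these subgradients independently, according to their weights, and let $\hat u$ be their mean. By Hoeffding's inequality,

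$$\mathsf P\big[\|\hat u-\bar u\|_\infty>\alpha/2\big]\le2d\exp\big(-m\alpha^2/(8H^2)\big)<1.$$

Fix a sample outside this event, and let $\mathcal T$ be its set of indices. Since $\|Q-Q^*\|_1\le2$ on $\mathcal K$,

$$\max_{x\in\mathcal T}F_x(Q)\ge v+\langle\hat u,Q-Q^*\rangle\ge v-\alpha. \qquad\square$$

## References

[1] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.* 199, 1994.

[2] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.

[3] B. Balle, J. Bell, A. Gascón, K. Nissim. Private summation in the multi-message shuffle model. CCS 2020.

[4] A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. TCC 2020.

[5] M. Bun, Y.-H. Chen, S. Vadhan. Separating computational and statistical differential privacy in the client-server model. TCC 2016-B.

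[6] L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On distributed differential privacy and counting distinct elements. ITCS 2021.

[7] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

[8] C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. STOC 2021.

[9] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. FOCS 2021.

[10] A. Gascón, Y. Ishai, M. Kelkar, B. Li, Y. Ma, M. Raykova. Computationally secure aggregation and private information retrieval in the shuffle model. CCS 2024.

[11] B. Ghazi, R. Ilango, P. Kamath, R. Kumar, P. Manurangsi. Towards separating computational and statistical differential privacy. FOCS 2023.

[12] B. Ghazi, P. Manurangsi, R. Pagh, A. Velingker. Private aggregation from fewer anonymous messages. EUROCRYPT 2020.

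[13] A. Groce, J. Katz, A. Yerukhimovich. Limits of computational differential privacy in the client/server setting. TCC 2011.

[14] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

[15] L. Hu, S. Vadhan. Generalized and unified equivalences between hardness and pseudoentropy. 2025.

[16] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.

[17] M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51, 2004.

[18] C. Marcussen, A. Putterman, S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. CCC 2025.

[19] I. Mironov, O. Pandey, O. Reingold, S. Vadhan. Computational differential privacy. CRYPTO 2009.

[20] T. Ruffing, P. Moreno-Sanchez, A. Kate. P2P mixing and unlinkable Bitcoin transactions. NDSS 2017.

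[21] E. Shi, T.-H. H. Chan, E. Rieffel, R. Chow, D. Song. Privacy-preserving aggregation of time-series data. NDSS 2011.

[22] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

[23] M. Zhilyaev, D. Zeber. K-Randomization. Manuscript, May 2016.
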